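# ROBUSTIFICATION AT FINITE COST FOR THE HEAT EQUATION: RIGIDITY OF THE NOMINAL STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic control problems for the heat equation with an uncertain initial state are considered. We ask for which nominal states the sensitivity of the objective can be driven to zero at bounded cost. These are the states which admit an insensitizing control in the sense of Lions. Call the part of the boundary of the observation region which lies inside the domain and away from the control region the interface, and assume that it is Lipschitz. In any dimension, such a state is shown to be analytic across the interface and to satisfy infinitely many conditions on it. It vanishes identically near every point where the interface is not analytic. The states are determined exactly for full observation, for a class of non-analytic observation regions containing the control region, and for a boundary-controlled interval observed next to the controlled end. For overlapping regions, a Lipschitz observation region and an $H^1_0$ state with nonzero trace on the interface, the sensitivity has exact order $(\log\beta)^{-5/2}$ in the robustification parameter $\beta$.

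## 1 Introduction

We consider the linear-quadratic problem

$$\min_{u\in L^2((0,T)\times\omega)} f(u,p)=\frac12\int_0^T\!\!\int_O y^2\,dx\,dt+\frac\nu2\|u\|^2, \tag{1.1}$$

where

$$y_t-\Delta y=1_\omega u\ \text{ in }(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=p.$$

The control acts in $\omega$, the state is observed in $O$, and the parameter $p\in L^2(\Omega)$ is the initial state. Let $F(p)$ be the optimal value.

For quadratic problems in finite dimensions, Bernauer and Griesse [1] reduce the sensitivity of the objective at a nominal parameter $p_0$ by solving

$$\min_u\ f(u,p)+\frac\beta2\|f_p(u,p_0)\|^2,\qquad\beta\ge0. \tag{1.2}$$

Let $\tilde u(p)$ be the minimizer and $\widehat F(p)=f(\tilde u(p),p)$. Under a rank condition they prove that, for every $p_0$,

$$\|\nabla\widehat F(p_0)\|\to0\quad\text{and}\quad l_0(\beta):=\widehat F(p_0)-F(p_0)\ \text{ stays bounded as }\beta\to\infty. \tag{1.3}$$

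Their last example is a scalar regulator with an uncertain initial state. We study its distributed counterpart (1.1). We call $p_0$ *robustifiable* if (1.3) holds, and denote the set of these states by $\mathcal R$.

It turns out that $\mathcal R$ is governed by the *interface*

$$\Gamma=(\partial O\cap\Omega)\setminus\overline\omega,$$

which we assume to be Lipschitz. We prove that every $p_0\in\mathcal R$, a priori only square integrable, is analytic in $O\setminus\overline\omega$ and across $\Gamma$, and that

$$\Delta^{2k}p_0=0,\qquad\nabla\Delta^{2k}p_0=0\qquad\text{on }\Gamma,\quad k=0,1,2,\dots \tag{1.4}$$

A single point at which $\Gamma$ is not analytic forces $p_0$ to vanish on the whole adjacent component of $O\setminus\overline\omega$, and in an explicit zone outside $O$. As a consequence, removing an arbitrarily small cube from $O=\Omega$ can shrink $\mathcal R$ from a dense subspace to exactly $H_0^1(\omega)$.

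For $\Omega=(0,\pi)$, $O=(0,a)$ and boundary control at $0$, we obtain a necessary and sufficient condition. On $(0,2a)$ the state must be the restriction of a Bergman function on a square, whose Taylor series at $a$ contains only the powers $2,3,6,7,10,11,\dots$ Beyond $2a$ it is arbitrary.

The question has a history in control theory. The state $p_0$ is robustifiable exactly when $f_p(u,p_0)=0$ for some $u$, that is, when it admits an *insensitizing control* in the sense of Lions [11]. For $\omega\cap O\ne\emptyset$, Bodart and Fabre [2] solved the approximate version of this problem. De Teresa [14] solved the exact version for $p_0=0$ and source terms which decay rapidly as $t\to0$, and showed that general initial states cannot be admitted. The identification of the admissible states was taken up by de Teresa and Zuazua [15]. They gave sufficient conditions on the Fourier coefficients in special geometries, and showed that even the first eigenfunction may fail. Further literature is surveyed in [6, §1.3]. We know of no earlier rigidity theorem for general geometries, and of no explicit characterization in the presence of an interface.

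Our main device converts the equation $f_p=0$ into an overdetermined Poisson equation in one more variable, whose right-hand side is a free wave cut off at $\partial O$. The resulting condition on $\Gamma$ resembles the regularity theorems for non-scattering obstacles [4, 5]. There the incident field is analytic from the outset, whereas here its analyticity is the main thing to be proved. In dimension $d\ge2$ we do not determine $\mathcal R$ for every geometry. Analytic interfaces and the values of $p_0$ far from $O$ are only partly understood.

Section 2 derives the reformulation, and Section 3 contains the rigidity theorems and the exact descriptions. Sections 4 and 5 give the sharp trade-off between cost and sensitivity for states which do not vanish on $\Gamma$. Examples follow in Section 6, and three longer proofs are in Appendix A.

We write $A=-\Delta$ for the Dirichlet Laplacian, $\chi=1_O$, and $\delta(x)=\operatorname{dist}(x,\omega)$. Unlabelled norms are $L^2$ norms, and $d_V$ is the path distance in an open set $V$. For functions of $(x,r)\in\Omega\times\mathbb R$ we put $L=\partial_r^2+\Delta$ and $\Box=\partial_r^2-\Delta$, and "harmonic" refers to $L$. The following facts are standard.

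- **(T1)** The contraction $W(r)=\cos(r\sqrt A)$ enlarges supports by at most $|r|$.
- **(T2)** (Holmgren–John [9, §8.6].) If $\Box w=0$ in $V\times(-R,R)$ and $w=0$ for $x$ in an open subset $V_0$, then $w=0$ wherever $d_V(x,V_0)+|r|<R$.
- **(T3)** For a ball $E\subset\Omega$ and $\psi(t)=e^{-tA}\psi_0$, one has $\|\psi(t)\|\le Ce^{C/t}\|\psi\|_{L^2((0,t)\times E)}$ for $0<t\le T$, see [7].
- **(T4)** If $(\Delta^2-\partial_t^2)q\in L^2_{\rm loc}$, then $\partial_t^j\partial_x^\alpha q\in L^2_{\rm loc}$ for $2j+|\alpha|\le4$. Solutions of the homogeneous equation are smooth and obey interior estimates [9, §11.1].

## 2 Preliminaries

In this section we express robustifiability through a partial differential equation for the nominal state.

**Assumption 2.1.** (1) *$\Omega\subset\mathbb R^d$ is bounded and connected with smooth boundary, $\omega,O\subset\Omega$ are open and nonempty, and $T,\nu>0$.*
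(2) *Near each point of $\Gamma$, the set $O$ is the region below a Lipschitz graph in suitable orthonormal coordinates.*

### 2.1. The Modified Problem.

Let $y_u$ be the state for $p=0$. Then

$$f_p(u,p)=P_Tp+\Lambda u,\qquad P_T=\int_0^Te^{-tA}\chi e^{-tA}\,dt,\qquad\Lambda u=\int_0^Te^{-tA}\chi y_u(t)\,dt.$$

Equivalently, $f_p(u,p)=q(0)$, where

$$-q_t+Aq=\chi y,\qquad q(T)=0. \tag{2.1}$$

We put $P=P_\infty$, so that $P_T=P-e^{-TA}Pe^{-TA}$. Both operators map $H^{-1}$ boundedly into $H_0^1$, since $\int_0^\infty\|e^{-tA}z\|^2dt=\frac12\|A^{-1/2}z\|^2$.

Let $Q=f_{uu}$ and $\bar B=\Lambda Q^{-1}\Lambda^*$. The computations in [1, Propositions 2.4 and 2.5] are algebraic and remain valid for bounded operators. They give

$$f_p(\tilde u(p_0),p_0)=(I+\beta\bar B)^{-1}\nabla F(p_0),\qquad\nabla\widehat F(p_0)=(I+2\beta\bar B)(I+\beta\bar B)^{-2}\nabla F(p_0).$$

By the spectral theorem,

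$$\|f_p(\tilde u(p_0),p_0)\|\le\|\nabla\widehat F(p_0)\|\le2\,\|f_p(\tilde u(p_0),p_0)\|. \tag{2.2}$$

**Proposition 2.2.** *A state $p_0$ is robustifiable if and only if $f_p(u,p_0)=0$ for some $u$.*

*Proof.* Comparing such a $u$ with $\tilde u(p_0)$ in (1.2) bounds both $l_0(\beta)$ and $\beta\|f_p(\tilde u(p_0),p_0)\|^2$. Now (2.2) gives (1.3). Conversely, (1.3) implies that $\tilde u(p_0)$ is bounded as $\beta\to\infty$, and every weak limit point satisfies $f_p=0$. ☐

The next estimate goes back to [14].

**Lemma 2.3.** *Let $\omega\cap O\ne\emptyset$. Then*

$$\|e^{-tA}\psi_0\|\le Ce^{C/t}\|\Lambda^*\psi_0\|,\qquad0<t\le T,$$

*where $C$ depends on $O$ only through a ball contained in $\omega\cap O$. Hence, for each $g\in L^2(\Omega)$, the equation $\Lambda u=e^{-tA}g$ has a solution with $\|u\|\le Ce^{C/t}\|g\|$.*

*Proof.* Put $\psi(t)=e^{-tA}\psi_0$, and let $\varphi$ solve (2.1) with $y=\psi$. Then $\Lambda^*\psi_0=\varphi|_{(0,T)\times\omega}$. In $O$ we have $\psi=-\varphi_t-\Delta\varphi$ and $(\Delta^2-\partial_t^2)\varphi=0$. For compact $E\subset\omega\cap O$, (T4) and parabolic scaling yield

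$$\sup_E|\psi(t)|\le C_E\,t^{-(d+6)/4}\|\Lambda^*\psi_0\|,\qquad0<t\le T/2. \tag{2.3}$$

Apply (T3) on the interval $(t/4,t/2)$. The last assertion follows by duality. ☐

### 2.2. A Poisson Equation Driven by a Wave.

For $p\in L^2(\Omega)$ we write $w(r)=W(r)p$, so that $\Box w=0$.

**Lemma 2.4.** *There is an even function $Z\in C(\mathbb R;L^2(\Omega))$ with $-LZ=\chi w$ in $\Omega\times\mathbb R$ and $Z(0)=Pp$.*

*Proof.* Set

$$Z(r)=\frac12A^{-1/2}\int_{\mathbb R}e^{-|r-\sigma|\sqrt A}\chi w(\sigma)\,d\sigma.$$

If $Ap=\lambda p$, then $Z(r)=\cos(r\sqrt\lambda)(A+\lambda)^{-1}\chi p$ and $Pp=(A+\lambda)^{-1}\chi p$, so the claims hold. They extend to all $p$ because $\sup_r\|Z(r)\|\le C\|p\|$. ☐

The contribution of the control extends harmonically to

$$\mathcal C=\{(x,r)\in\Omega\times\mathbb R:\ \sqrt2\,|r|<\delta(x)\}.$$

**Lemma 2.5.** *For every $u$ there is a harmonic function $h_u$ on $\mathcal C$, even in $r$, with $h_u(\cdot,0)=\Lambda u$ in $\Omega\setminus\overline\omega$. On each compact subset of $\mathcal C$ it is bounded by $C\|u\|$.*

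*Proof.* We use transmutation as in [10]. Let $G_t(\sigma)=(4\pi t)^{-1/2}e^{-\sigma^2/4t}$, let $0<\tau\le t$, and let $g\in L^2(\omega)$. The function

$$\cosh(r\sqrt A)e^{-tA}\chi e^{-\tau A}g=\iint G_t(\sigma-ir)\,G_\tau(\sigma')\,W(\sigma)\chi W(\sigma')g\,d\sigma\,d\sigma'$$

is harmonic and even in $r$. By (T1), the integrand vanishes on $\{\delta>\rho\}$ unless $|\sigma|+|\sigma'|\ge\rho$. In that case

$$\frac{\sigma^2}{4t}+\frac{\sigma'^2}{4\tau}\ge\frac{\rho^2}{8t}.$$

Moreover, $|G_t(\sigma-ir)|=e^{r^2/4t}G_t(\sigma)$. For $2r^2\le\theta\rho^2$ with $\theta<1$, the norm in $L^2(\{\delta>\rho\})$ is therefore at most $(1-\theta)^{-1}\|g\|$.

Take $g=u(t-\tau)$ and integrate over $0<\tau<t<T$. Interior estimates for harmonic functions complete the proof. ☐

**Proposition 2.6.** *Let $p\in\mathcal R$. There is a function $U\in H^2_{\rm loc}(\mathcal C)$, even in $r$, such that*

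$$LU=\chi w,\qquad U(\cdot,0)=0,\qquad U=0\ \text{ for }x\notin\overline O. \tag{2.4}$$

*For $x\in O$, the function $\Box U$ is harmonic and equals $p$ at $r=0$. In particular, $p$ is analytic in $O\setminus\overline\omega$.*

*Proof.* Choose $u$ with $P_Tp+\Lambda u=0$ and set

$$U=-Z+\cosh(r\sqrt A)e^{-TA}Pe^{-TA}p-h_u.$$

The first two identities in (2.4) follow from the lemmas, and elliptic regularity gives $U\in H^2_{\rm loc}$. For $x\notin\overline O$, the function $U$ is harmonic with zero Cauchy data at $r=0$. Since the vertical sections of $\mathcal C$ are intervals about $0$, it vanishes there.

For $x\in O$ we have $L\Box U=\Box w=0$. Finally, $\Box U=w-2\Delta U$ is continuous in $r$ with values in distributions, and its value at $r=0$ is $p$. ☐

Two further steps are needed to reach and cross the interface.

**Proposition 2.7.** *Let $p\in\mathcal R$ and $s\in\Gamma$. There is a ball $B$ about $s$ such that the functions $\Delta^{2k}p|_{O\cap B}$, extended by zero, belong to $H^2(B)$ for all $k\ge0$. Moreover, $r\mapsto w(r)|_{O\cap B}$ is analytic near $r=0$ with values in $L^2(O\cap B)$.*

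**Proposition 2.8.** *Let $p\in L^2(\Omega)$, and let $B$ be a ball about $s\in\Gamma$. If $r\mapsto w(r)|_{O\cap B}$ is analytic near $r=0$ with values in $L^2(O\cap B)$, then $p$ is analytic in a full neighborhood of $s$.*

These are proved in Appendices A.1 and A.2.

## 3 Main Results

We begin with the necessary conditions. They do not require $\omega$ and $O$ to intersect.

**Theorem 3.1.** *Under Assumption 2.1, every $p\in\mathcal R$ is analytic in a neighborhood of $(O\setminus\overline\omega)\cup\Gamma$ and satisfies* (1.4).

*Proof.* Analyticity follows from Propositions 2.6–2.8. By Proposition 2.7, $\chi\Delta^{2k}p$ is in $H^2$ near $\Gamma$. Hence the traces of $\Delta^{2k}p$ and of its gradient vanish on $\Gamma$. ☐

For a nonzero state, (1.4) also restricts the geometry.

**Theorem 3.2.** *Let Assumption 2.1 hold with $d\ge2$, and let $p\in\mathcal R$ and $s\in\Gamma$.*

(a) *Either $\Gamma$ is a real-analytic hypersurface near $s$, or $p$ vanishes near $s$.*

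(b) *If $p$ vanishes near $s$, then it vanishes on the component $G$ of $O\setminus\overline\omega$ adjacent to $s$, and almost everywhere on*

$$\bigcup_{s'\in\Gamma\cap\partial G}\big\{x\in\Omega:\ d_\Omega(x,s')<\delta(s')/\sqrt2\big\}. \tag{3.1}$$

*Proof.* (a) Take $s=0$, suppose that the germ of $p$ is nonzero, and let $H$ be its lowest homogeneous part. Small rotations preserve the graph property. We may therefore assume that $\Gamma=\{x_d=\gamma(x')\}$ locally and that $H(0,\dots,0,1)\ne0$.

Up to a unit, $p$ is a product of powers of distinct irreducible real Weierstrass polynomials $v_j$ in $x_d$. Call $v_j$ *essential* if $\{x':v_j(x',\gamma(x'))=0\}$ has positive measure in every neighborhood of $0$. Let $v$ be the product of the essential factors. Since $p=0$ on $\Gamma$, we have $v(x',\gamma(x'))=0$ almost everywhere near $0$, and hence everywhere near $0$.

An essential factor divides every germ $g$ which vanishes on $\Gamma$. Otherwise Weierstrass division and the resultant would give a nonzero germ depending only on $x'$ in the ideal $(g,v_j)$. That germ would vanish on a set of positive measure, which is impossible.

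Suppose that $\nabla g$ also vanishes on $\Gamma$, and write $g=v_jg_1$. Then $v_j$ divides $g_1\partial_iv_j$ for every $i$. Some $\partial_iv_j$ has lower order than $v_j$, so $v_j$ divides $g_1$. In view of (1.4), we conclude that $v^2$ divides $\Delta^{2k}p$ for all $k$.

Choose the largest $k$ with $H_*:=\Delta^{2k}H\ne0$. This is the lowest homogeneous part of $\Delta^{2k}p$. Consequently,

$$\Delta^2H_*=0,\qquad H_*=v_0^2R,$$

where $v_0$ is the lowest homogeneous part of $v$ and $R$ is a polynomial.

We now use the orthogonality argument of Brelot and Choquet [3]. Let $n=\deg H_*$. On the unit sphere, the biharmonic polynomial $H_*$ is a sum of spherical harmonics of degrees $n$ and $n-2$. If $\deg v_0\ge2$, then $\deg R\le n-4$, and

$$0=\int_{|x|=1}H_*R=\int_{|x|=1}(v_0R)^2,$$

a contradiction. Thus $v_0$ is linear. Since it divides $H$, we have $\partial_dv(0)\ne0$. The implicit function theorem shows that $\gamma$ is analytic.

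(b) By Theorem 3.1, $p$ vanishes on $G$ and near every $s'\in\Gamma\cap\partial G$. Fix $R<R'<\delta(s')/\sqrt2$. Choose a ball $B$ about $s'$ of diameter less than $R'-R$, such that $p=0$ on $B$ and $B\times(-R',R')\subset\mathcal C$.

Over $O\cap B$, the harmonic function $\Box U$ has zero Cauchy data at $r=0$, so it vanishes. Since $U\in H^2_{\rm loc}$ is zero over $B\setminus\overline O$, we obtain $\Box U=0$ in all of $B\times(-R',R')$. By (T2), $U=0$ in $B\times(-R,R)$.

Now (2.4) gives $w=0$ in $(O\cap B)\times(-R,R)$. A second application of (T2) shows that $p=w(0)$ vanishes where $d_\Omega(x,s')<R$. ☐

In two situations we can now determine $\mathcal R$. Functions in $H_0^1(\omega)$ are extended by zero.

**Theorem 3.3.** *Let Assumption 2.1 hold.*

(a) *If $O=\Omega$, then $\mathcal R$ equals the reachable space $\{y_u(T):u\in L^2((0,T)\times\omega)\}$.*

(b) *Let $d\ge2$. Suppose that $\omega$ has smooth boundary, $\overline\omega\subset O$, the set $O\setminus\overline\omega$ is connected, and $\Gamma$ fails to be analytic at some point. Then $H_0^1(\omega)\subset\mathcal R$ and*

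$$\{\chi p:\ p\in\mathcal R\}=H_0^1(\omega).$$

*If, in addition, the set* (3.1) *for $G=O\setminus\overline\omega$ covers $\Omega\setminus O$, then $\mathcal R=H_0^1(\omega)$.*

*Proof.* (a) Integrating the derivative of $e^{-tA}y(t)$ gives

$$2Af_p(u,p)=p+\int_0^Te^{-tA}1_\omega u(t)\,dt-e^{-TA}y(T).$$

After time reversal, the integral runs through the reachable space. This space contains $e^{-TA}L^2$ by (T3). Hence $f_p=0$ implies that $p$ is reachable. Conversely, if $p$ is reachable, some $u$ cancels the first two terms. Then $f_p(u,p)\in e^{-TA}L^2$, and Lemma 2.3 supplies a correction to $u$ which removes it.

(b) Let $p\in\mathcal R$, and let $q$ solve (2.1) with $q(0)=0$. In $O$ we have $(\Delta^2-\partial_t^2)q=1_\omega u$. Because $q(0)=0$, the odd extensions in $t$ satisfy the same equation. By (T4) and the trace theorem, $p=-q_t(0)$ belongs to $H^1_{\rm loc}(O)$. Theorem 3.2 shows that $p$ vanishes on $O\setminus\overline\omega$ and on (3.1). In particular, $\chi p\in H_0^1(\omega)$.

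Conversely, let $p\in H_0^1(\omega)=[H_0^4(\omega),L^2(\omega)]_{3/4}$. The trace theorem [12, Chapter 1] provides

$$q\in L^2(0,T;H_0^4(\omega))\cap H^2(0,T;L^2(\omega))$$

with $q(0)=0$, $q_t(0)=-p$, and $q=0$ near $t=T$. Set $y=-q_t-\Delta q$ and $u=(\Delta^2-\partial_t^2)q$. Then $y=\chi y$ is the state belonging to $(u,p)$, and $f_p(u,p)=q(0)=0$. ☐

The covering condition in (b) cannot be dropped.

**Proposition 3.4.** *Let $\omega$ have smooth boundary, with $\overline\omega\subset\Omega$. For every $\eta>0$ there is $\varepsilon>0$ with the following property. If $\omega\subset O\subset\{\delta<\varepsilon\}$, then every $p\in L^2(\Omega)$ supported at distance at least $\eta$ from $O$ is robustifiable.*

*Proof.* Let $\psi(t)=e^{-tA}\psi_0$ with $\|\Lambda^*\psi_0\|\le1$. Lemma 2.3 bounds the harmonic function $\cosh(r\sqrt A)\psi(t)$ by $Ce^{C/t}$ in $L^2$ for $|r|\le1$. Thus $\psi(t)$ is holomorphic and bounded by $Ce^{C/t}$ in a complex neighborhood of $\overline\omega$. Neither this neighborhood nor $C$ depends on $O$.

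Let $E=\{x\in\omega:\operatorname{dist}(x,\partial\omega)\ge\varepsilon\}$. There is $\sigma_0>0$ such that, for small $\varepsilon$, each $x\in O\setminus E$ has a unit vector $e$ with $x+\sigma e\in E$ for $2\varepsilon\le\sigma\le\sigma_0$. The harmonic measure at $0$ of the slit $[2\varepsilon,\sigma_0]$ in the disc $|\sigma|<\sigma_0$ tends to $1$ as $\varepsilon\to0$. For small $\varepsilon$, the two-constants theorem and (2.3) therefore give

$$\sup_O|\psi(t)|\le C_\varepsilon e^{\eta^2/8t},\qquad 0<t\le T.$$

Together with the Gaussian bound $\|\chi e^{-tA}p\|\le e^{-\eta^2/4t}\|p\|$, this yields $|\langle P_Tp,\psi_0\rangle|\le C\|\Lambda^*\psi_0\|$ for all $\psi_0$. Hence $P_Tp$ lies in the range of $\Lambda$. ☐

We finish with an interval, where an exact answer is possible for an analytic interface. Here the control acts on the boundary. Proposition 2.2 applies without change.

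**Theorem 3.5.** *Let $\Omega=(0,\pi)$ and $O=(0,a)$ with $0<a<\pi$. Replace the state equation by*

$$y_t=y_{xx},\qquad y(t,0)=u(t),\qquad y(t,\pi)=0,\qquad y(0)=p,$$

*with $u\in L^2(0,T)$. Extend $p\in L^2(0,\pi)$ to an odd $2\pi$-periodic function, and let $D\subset\mathbb C$ be the open square with diagonal $(0,2a)$.*

*Then $p$ is robustifiable if and only if it agrees almost everywhere on $(0,2a)$ with a holomorphic function $Y\in L^2(D)$ such that*

$$Y^{(n)}(a)=0\qquad\text{for all }n\equiv0,1\pmod4. \tag{3.2}$$

The proof is in Appendix A.3. Observe that (3.2) is the one-dimensional form of (1.4), and that the criterion does not involve $T$.

## 4 Dependence on $\beta$

For $p_0\in\mathcal R$, the proof of Proposition 2.2 gives $\|\nabla\widehat F(p_0)\|=O(\beta^{-1/2})$. We now treat states which violate the first of the conditions (1.4). The symbol $\asymp$ denotes two-sided bounds with positive constants depending on the problem data and on $p_0$.

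**Theorem 4.1.** *In addition to Assumption 2.1, let $O$ have Lipschitz boundary and let $\omega\cap O\ne\emptyset$. Suppose that $p_0\in H_0^1(\Omega)$ has nonzero trace on $\Gamma$. Then*

$$\inf_{\|u\|\le M}\|f_p(u,p_0)\|\asymp(\log M)^{-5/2},\qquad M\ge2.$$

*Proof.* Put $g=P_Tp_0$. The identity $AP_T+P_TA=\chi-e^{-TA}\chi e^{-TA}$ shows that

$$Ag-\chi p_0\in H_0^1(\Omega). \tag{4.1}$$

For $N\ge1$, let $z_N=p_0\min\{1,N\operatorname{dist}(\cdot,\mathbb R^d\setminus O)\}$. By the trace inequality, the integral of $p_0^2$ over a boundary layer of $O$ of width $1/N$ is at most $C/N$. Hence

$$\|\chi p_0-z_N\|\le CN^{-1/2},\qquad\|z_N\|_{H_0^1}\le CN^{1/2}.$$

Let $g_N$ be the spectral projection of $g$ onto the eigenvalues not exceeding $N^2$. With (4.1), we obtain

$$\|g-g_N\|\le CN^{-5/2},\qquad\|Ag_N\|_{H_0^1}\le CN^{1/2}. \tag{4.2}$$

For large $N$, Lemma 2.3 with $t=1/N$ gives a control with $\Lambda u=-g_N$ and $\|u\|\le e^{CN}$. This proves the upper bound.

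For the lower bound, let $\|u\|\le e^N$ and put $b=g+\Lambda u$. We may assume $\|b\|\le N^{-5/2}$. Fix $s\in\Gamma$ in the support of the trace of $p_0$.

The function $k=g_N+\Lambda u$ has norm at most $CN^{-5/2}$. By Lemma 2.5, it has a harmonic extension bounded by $e^{CN}$ in a fixed neighborhood of $(s,0)$. On a small fixed cube about $s$, a Taylor polynomial of degree at most $C'N$ therefore approximates $k$ within $e^{-N}$ in $H^3$. The interior Bernstein inequality for polynomials gives $\|k\|_{H^3(B)}\le CN^{1/2}$ on a smaller ball $B$. Combining this with (4.1) and (4.2), we find

$$\Delta b=-\chi p_0+z\ \text{ in }B,\qquad\|z\|_{H^1(B)}\le CN^{1/2}. \tag{4.3}$$

Write $O=\{x_d<\gamma(x')\}$ near $s$, and put $K=1+\operatorname{Lip}\gamma$. Let $x^\pm=(x',\gamma(x')\pm\sigma)$, where $x'$ ranges over a small fixed ball and $Kh<\sigma<2Kh$. A subscript $h$ denotes mollification at radius $h$. The balls of radius $h$ about $x^\pm$ lie on opposite sides of $\Gamma$, so (4.3) gives

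$$\Delta b_h(x^+)-\Delta b_h(x^-)=(p_0)_h(x^-)+z_h(x^+)-z_h(x^-).$$

Take norms in $L^2(dx'\,d\sigma)$. The left side is at most $Ch^{-2}\|b\|$. The first term on the right differs from the trace of $p_0$ by at most $Ch\|\nabla p_0\|$. The remaining difference is at most $Ch\|\nabla z\|_{L^2(B)}$. Thus

$$Ch^{-2}\|b\|\ge c\,h^{1/2}-ChN^{1/2}.$$

Choosing $h=c'/N$ with $c'$ small yields $\|b\|\ge cN^{-5/2}$. ☐

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, there are $c,C>0$ such that, for large $\beta$,*

$$\|\nabla\widehat F(p_0)\|\asymp(\log\beta)^{-5/2},\qquad\beta^c\le l_0(\beta)\le C\beta.$$

*Proof.* Write $\tilde u=\tilde u(p_0)$. Comparison with $u=0$ in (1.2) gives $l_0\le C\beta$ and $\|\tilde u\|\le C\sqrt\beta$. Theorem 4.1 then implies $\|f_p(\tilde u,p_0)\|\ge c(\log\beta)^{-5/2}$.

Comparison with the best control of norm at most $\beta^{1/4}$ gives

$$\|f_p(\tilde u,p_0)\|^2\le C\beta^{-1/2}+C(\log\beta)^{-5}.$$

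The first claim follows from (2.2). Applying Theorem 4.1 once more, we get $\log\|\tilde u\|\ge c\log\beta$. It remains to use $l_0\ge\frac\nu2\|\tilde u\|^2-F(p_0)$. ☐

## 5 Consequences for the Choice of $\beta$

Two selection rules are proposed in [1, Section 5]. Rule (S0) takes the smallest $\beta$ with $\|\nabla\widehat F(p_0)\|\le\alpha_0\|\nabla F(p_0)\|$. Rule (S1) takes the largest $\beta$ with $l_0(\beta)\le\alpha_1$.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, the rules are well defined for all $\alpha_0\in(0,1]$ and $\alpha_1\ge0$.*

(a) *Rule* (S0) *has cost $l_0$ with $\log l_0\asymp\alpha_0^{-2/5}$ as $\alpha_0\to0$.*

(b) *Rule* (S1) *yields $\|\nabla\widehat F(p_0)\|\asymp(\log\alpha_1)^{-5/2}$ as $\alpha_1\to\infty$.*

*Proof.* Cost and sensitivity are continuous in $\beta$. By Corollary 4.2, they tend to $\infty$ and $0$, respectively. Hence both extrema are attained, with equality in the constraint. The rates follow from the same corollary. ☐

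## 6 Examples

**6.1. Eigenfunctions.** If $\Gamma\ne\emptyset$, then no nonzero finite sum of eigenfunctions is robustifiable. Indeed, write $p=\sum p_j$ with distinct eigenvalues $\lambda_j$. By (1.4), the sums $\sum\lambda_j^{2k}p_j$ have zero Cauchy data on $\Gamma$ for all $k$, and therefore so does each $p_j$. Near $\Gamma$, the function $\chi p_j$ then solves the Helmholtz equation and vanishes on an open set, so $p_j=0$. The failure exhibited in [15] thus occurs in every geometry with a nonempty Lipschitz interface.

**6.2. A Small Blind Spot.** Let $d\ge2$, and let $\omega$ be a ball with $\overline\omega\subset\Omega$. For $O=\Omega$, the space $\mathcal R$ contains all eigenfunctions by Theorem 3.3(a), so it is dense. Now remove from $O$ a closed cube $K\subset\Omega$ with $\sqrt2\operatorname{diam}K<\operatorname{dist}(K,\omega)$. Theorem 3.3(b) gives $\mathcal R=H_0^1(\omega)$, however small the cube is.

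**6.3. An Interval.** In Theorem 3.5, take $a=\pi/4$. The state $(x-a)^n$ is robustifiable exactly for $n\equiv2,3\pmod4$. In particular, a higher order of vanishing at the interface can destroy robustifiability. For $0<b<\pi$, the discontinuous state $1_{(b,\pi)}$ is robustifiable exactly when $b\ge2a$, that is, when its support is at least as far from the interface as the control is.

## A Proofs

**A.1. Proof of Proposition 2.7.** We show that a truncated Laplace transform of $U$ has an exponentially small jump across a ray. This controls its asymptotic coefficients, as in the Ramis–Sibuya theorem [13].

Choose $\rho$ so that $\overline{B(s,2\rho)}\times[-2\rho,2\rho]\subset\mathcal C$ and $O$ is a Lipschitz subgraph in $B(s,2\rho)$. Put $O'=O\cap B(s,2\rho)$. Over $O'$ we have

$$(\partial_r^4-\Delta^2)U=\Box w=0.$$

Since $p$ is smooth in $O'$, both $w$ and $U$ are smooth near $O'\times\{0\}$. Evenness and (2.4) give $U=U_r=U_{rrr}=0$ and $U_{rr}=p$ there. Therefore

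$$\partial_r^jU(\cdot,0)=\begin{cases}\Delta^{2k}p,&j=4k+2,\\0,&\text{otherwise}\end{cases}\qquad\text{in }O'. \tag{A.1}$$

Let $\vartheta$ be smooth, equal to $1$ on $[0,\rho]$ and zero beyond $2\rho$. For $|\arg\zeta|\le\pi/4$ and $|\zeta|\ge1$, define

$$R(\zeta)=\zeta^{-1}\int_0^\infty\vartheta(r)e^{-\zeta r}U(\cdot,r)\,dr.$$

This function is holomorphic and bounded with values in $H^2(B(s,2\rho))$, and it vanishes outside $O$. Four integrations by parts and (A.1) give

$$(\Delta^2-\zeta^4)R(\zeta)=-p+e(\zeta)\ \text{ in }O',\qquad\|e(\zeta)\|\le Ce^{-c|\zeta|}.$$

For $\tau\ge1$, put $J(\tau)=R(\tau e^{i\pi/4})-R(\tau e^{-i\pi/4})$. The term $p$ cancels, so

$$(\Delta^2+\tau^4)J=e_\tau\ \text{ in }O',\qquad\|e_\tau\|\le Ce^{-c\tau}.$$

We claim that, for some $\kappa>0$,

$$\|J(\tau)\|_{H^2(B(s,\rho))}\le Ce^{-\kappa\tau}. \tag{A.2}$$

Choose $\eta\in C_c^\infty(B(s,2\rho))$ equal to $1$ on $B(s,3\rho/2)$. Choose $\phi\in C_c^\infty(B(s,3\rho/2))$ with $0\le\phi\le1$ and $\phi=1$ on $B(s,\rho)$. By the graph property, $v=e^{\kappa\tau\phi}\eta J$ belongs to $H_0^2(O')$. We may therefore test

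$$(\Delta^2+\tau^4)(\eta J)=\eta e_\tau+[\Delta^2,\eta]J$$

with $e^{\kappa\tau\phi}\bar v$. For $\kappa\le1$, interpolation gives

$$\|e^{\pm\kappa\tau\phi}\Delta(e^{\mp\kappa\tau\phi}v)-\Delta v\|\le C\kappa\big(\|\Delta v\|+\tau^2\|v\|\big).$$

For small $\kappa$, the real part of the tested left side is thus at least $\frac12(\|\Delta v\|^2+\tau^4\|v\|^2)$. The commutator term is bounded in $H^{-1}$ uniformly in $\tau$, and $\phi=0$ near its support. For $\kappa\le c$, the tested right side is therefore at most $C\|v\|_{H^2}$. Hence $\|v\|_{H^2}\le C$, which proves (A.2).

Next consider

$$I_k(M)=\frac1{2\pi i}\int_{|\mu|=M}\mu^kR(\mu^{1/4})\,d\mu,\qquad|\arg\mu|\le\pi.$$

Cauchy's theorem on a slit annulus gives

$$I_k(M)-I_k(1)=\pm\frac1{2\pi i}\int_1^Mm^kJ(m^{1/4})\,dm.$$

By (A.2), $I_k(M)$ converges in $H^2(B(s,\rho))$ as $M\to\infty$. Its limit $p_k$ vanishes outside $O$ and satisfies

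$$\|p_k\|_{H^2(B(s,\rho))}\le C^{k+1}(4k)!.$$

On the other hand, Taylor's formula and (A.1) give

$$R(\mu^{1/4})=\sum_{j\le k}\mu^{-j-1}\Delta^{2j}p+O(|\mu|^{-k-2})\qquad\text{in }L^2_{\rm loc}(O').$$

Hence $p_k=\Delta^{2k}p$ in $O\cap B(s,\rho)$. This proves the first assertion.

For complex $r$ near $0$, the series

$$U_*=\sum_{k\ge0}\frac{r^{4k+2}}{(4k+2)!}\,p_k$$

converges in $H^2(B(s,\rho))$. Over $O$, the function $\Box U_*$ is harmonic and even, and equals $p$ at $r=0$. It therefore coincides there with $\Box U$. Both $U$ and $U_*$ are in $H^2$ and vanish outside $O$. Thus $\Box(U-U_*)=0$ in a full neighborhood of $(s,0)$, with zero Cauchy data at $r=0$.

Local uniqueness for the wave equation gives $U=U_*$ near $(s,0)$. Hence $\chi w=LU_*$ is analytic in $r$ with values in $L^2$ of a smaller ball. ☐

**A.2. Proof of Proposition 2.8.** For $\lambda>0$, we use the Gaussian (FBI) transform

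$$\Phi_\lambda=\sqrt{\frac\lambda{2\pi}}\int_{\mathbb R}e^{i\lambda r-\lambda r^2/2}w(r)\,dr=e^{-\lambda/2}\cosh(\sqrt A)\,e^{-A/2\lambda}p.$$

On $O\cap B$, replace a small segment $[-r_0,r_0]$ by the upper semicircle. On the new contour, $\operatorname{Re}(ir-r^2/2)\le-|r|^2/2$. Consequently,

$$\|\Phi_\lambda\|_{L^2(O\cap B)}\le Ce^{-c\lambda}. \tag{A.3}$$

The function $\cosh(\sigma\sqrt A)\Phi_\lambda$ is harmonic in $(x,\sigma)$. By the spectral theorem, its $L^2(\Omega)$ norm is at most $e^{\lambda(|\sigma|+\sigma^2/2)}\|p\|$. For small $\varepsilon$, interior estimates therefore extend $\Phi_\lambda$ holomorphically to the complex ball $|z-s|<2\varepsilon$, with

$$|\Phi_\lambda(z)|\le C_\varepsilon e^{K\varepsilon\lambda}, \tag{A.4}$$

where $K$ depends only on $d$.

Since $O$ contains a cone with vertex $s$, there is a fixed closed ball $E\subset B(0,1)$ such that $s+\varepsilon E\subset O\cap B$ for all small $\varepsilon$. For bounded holomorphic functions on $\{|z|<2\}$, the two-constants theorem gives

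$$\sup_{|z|\le1}|g|\le C\|g\|_{L^2(E)}^\theta\Big(\sup_{|z|<2}|g|\Big)^{1-\theta}$$

with some $\theta\in(0,1)$. Apply this to $g(z)=\Phi_\lambda(s+\varepsilon z)$. By (A.3) and (A.4),

$$\sup_{|z-s|\le\varepsilon}|\Phi_\lambda(z)|\le C_\varepsilon e^{-(\theta c-K\varepsilon)\lambda}.$$

The constants $\theta$, $c$ and $K$ do not depend on $\varepsilon$. We fix $\varepsilon<\theta c/K$.

Finally, the identity $\int_0^\infty\lambda^{-1/2}e^{-\lambda/2-k^2/2\lambda}d\lambda=\sqrt{2\pi}\,e^{-k}$ for $k\ge0$ yields

$$p+e^{-2\sqrt A}p=\sqrt{2/\pi}\int_0^\infty\lambda^{-1/2}\Phi_\lambda\,d\lambda.$$

The right side is holomorphic for $|z-s|<\varepsilon$. The function $e^{-2\sqrt A}p$ is analytic in $\Omega$, because $e^{-r\sqrt A}p$ is harmonic for $r>0$. Hence $p$ is analytic near $s$. ☐

**A.3. Proof of Theorem 3.5.** We use complex scalars; for real $p$, one takes the real part of the control. Let $e_k=\sqrt{2/\pi}\sin kx$ and $b_k=e_k'(0)$, and let $\hat u$ be the Laplace transform of $u$. After time reversal, the reachable space $\mathcal X$ is the range of

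$$Ru=\sum_{k\ge1}b_k\hat u(k^2)e_k,\qquad u\in L^2(0,T).$$

Hartmann and Orsoni [8] proved that the reachable space of an interval with $L^2$ Dirichlet controls at both ends is the Bergman space of the square having that interval as a diagonal. Let $S$ be the square with diagonal $(0,2\pi)$. By odd reflection, $\mathcal X$ consists of the holomorphic functions in $L^2(S)$ which are odd about $\pi$. We give it the $L^2(S)$ norm.

Since $\|e_k\|_{\mathcal X}\le Ce^{\pi k}$, the space $\mathcal X$ contains $e^{-TA}H^{-1}$. Allowing $u\in L^2(0,\infty)$ therefore gives the same range. Then $\hat u$ runs through the Hardy space of the right half-plane.

*Step 1: the range of $A\Lambda$ is $\mathcal X$.* Extend $u$ by zero. The Laplace transform of $y_u$ at $k^2$ is $\hat u(k^2)\sinh k(\pi-x)/\sinh k\pi$. Hence

$$2A\Lambda u=MRu-Ku,\qquad Ku=2Ae^{-TA}Py_u(T),$$

where $Me_k=m(k)e_k$ and

$$m(k)=2k\int_0^a\frac{\sinh k(\pi-x)}{\sinh k\pi}\sin kx\,dx=1-\frac{\cosh k(\pi-a)\sin ka+\sinh k(\pi-a)\cos ka}{\sinh k\pi}.$$

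The weight in the integral is positive and decreasing, so $m(k)>0$ for $k>0$. As a function of $\lambda=k^2$, $m$ is holomorphic near the closed right half-plane. In that half-plane,

$$m(k)=1-e^{-ka}(\sin ka+\cos ka)+o(1),\qquad\limsup_{|\lambda|\to\infty}|1-m|\le\frac1{\sqrt2}.$$

Thus $m$ is bounded, which gives $M\mathcal X\subset\mathcal X$. It also has only finitely many zeros there.

The bounded function $\Theta(\lambda)=\sin(\pi\sqrt\lambda)/\sinh(\pi\sqrt\lambda)$ vanishes only at $1,4,9,\dots$ Given $u\in L^2(0,T)$, choose a polynomial $\varrho$ in $(1+\lambda)^{-1}$ without constant term such that $\hat u-\Theta\varrho$ vanishes at the zeros of $m$, with multiplicity. Then $(\hat u-\Theta\varrho)/m$ is in the Hardy space and takes the value $\hat u(k^2)/m(k)$ at $k^2$. This proves $M\mathcal X=\mathcal X$.

Consequently, $MR$ is onto $\mathcal X$, and it is bounded by the closed graph theorem. Since $K$ is compact, $MR-K$ has closed range. Let $\ell\in\mathcal X^*$ annihilate this range. Testing with $u\in C_c^\infty(0,T)$ gives

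$$\sum_km(k)b_k\ell(e_k)e^{-k^2t}=\sum_kb_k\,\ell(2Ae^{-TA}Pe_k)\,e^{-k^2(T-t)},\qquad0<t<T.$$

Both sides are Laurent series in $e^{-t}$, convergent in an annulus. The left contains only positive powers and the right only negative powers. Thus $\ell(e_k)=0$ for all $k$. It follows that $\ell(Ru)=0$ for $u\in C_c^\infty(0,T)$, and so $\ell=0$.

Put $g=Pp$. Since $A(P-P_T)p\in\mathcal X$, we have shown that

$$p\in\mathcal R\iff g''\in\mathcal X. \tag{A.5}$$

*Step 2: a jump condition.* Extend the function $Z$ of Lemma 2.4 oddly and periodically in $x$. Then $Z\in H^2_{\rm loc}(\mathbb R^2)$, and $w=\frac12(p(x+r)+p(x-r))$. Let $p_1$ be a primitive of $p$. For $-a<x<2\pi-a$, set

$$\Psi(x+ir)=2(Z_x-iZ_r)+1_{\{x<a\}}\Big(\tfrac{1-i}2\,p_1(x+r)+\tfrac{1+i}2\,p_1(x-r)\Big).$$

The equation $-LZ=\chi w$ shows that $\Psi$ is holomorphic off the line $x=a$. Since $\nabla Z$ has no jump, the jump of $\Psi'$ across this line, left minus right, is

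$$j(r)=-\tfrac{1+i}2\,p(a+r)-\tfrac{1-i}2\,p(a-r).$$

Locally, $\Psi'$ is therefore a Cauchy integral of an $L^2$ density plus a holomorphic function. In particular, it is locally square integrable up to the line and has one-sided limits in $L^2_{\rm loc}$. On the real axis,

$$2g''=\Psi'-p\ \text{ on }(0,a),\qquad2g''=\Psi'\ \text{ on }(a,2\pi-a).$$

Let $D_-=S\cap\{\operatorname{Re}z<a\}$, which is the left half of $D$. If $2g''$ extends to $G\in\mathcal X$, then $Y=\Psi'-G$ is holomorphic and square integrable on $D_-$, and

$$Y=p\ \text{ on }(0,a),\qquad Y(a+ir)=j(r)\ \text{ for }|r|<a, \tag{A.6}$$

with boundary values in $L^2_{\rm loc}$.

Conversely, given such a $Y$, Morera's theorem joins $\Psi'-Y$ on $D_-$ to $\Psi'$ on the other side of the line. Odd reflection about $\pi$ then produces $G\in\mathcal X$ with $2g''=G$ on $(0,\pi)\setminus\{a\}$. Since $g'\in H^{1/2}_{\rm loc}$ cannot jump, the identity also holds across $a$. By (A.5), robustifiability is equivalent to (A.6).

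*Step 3: rotation by a right angle.* Move $a$ to the origin. For a holomorphic function on $D$, condition (3.2) is equivalent to

$$Y(iz)=-\tfrac{1+i}2\,Y(z)-\tfrac{1-i}2\,Y(-z). \tag{A.7}$$

Thus the condition in the theorem implies (A.6).

Conversely, assume (A.6). On the first quadrant of $D$, put $V(z)=(Y(iz),Y(-z))^\top$. For $0<r<a$, its boundary values are

$$V(r)=(j(r),p(-r))^\top,\qquad V(ir)=(p(-r),j(-r))^\top.$$

The definition of $j$ gives

$$V(ir)=\mathcal MV(r),\qquad\mathcal M=\begin{pmatrix}0&1\\-i&-1-i\end{pmatrix}.$$

The eigenvalues of $\mathcal M$ are $i^2$ and $i^3$, so $\mathcal M^4=I$. Hence the rule $V(iz)=\mathcal MV(z)$ extends $V$ to all four quadrants, with matching boundary values. The extension is holomorphic in $D\setminus\{0\}$ and square integrable, so the origin is removable.

Its Taylor coefficients satisfy $\mathcal MV_n=i^nV_n$. They therefore vanish unless $n\equiv2,3\pmod4$. The first component of $V(-iz)$ is a square integrable holomorphic extension of $Y$ to $D$ which satisfies (3.2). Comparing (A.7) with (A.6) shows that it equals $p$ on the right half of the diagonal as well. ☐
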